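# The Lyapunov Bound of σ-Modified Adaptive Fuzzy Control Is Sharp up to Constants for Systems with a Matched Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive fuzzy controllers are usually tuned by a gradient law with leakage σ and certified by a Lyapunov bound. This paper shows that the bound is attained up to constants, without any disturbance. The plant is a chain of integrators with known input gain and one matched nonlinearity, which depends on the output and on $d-1$ scheduling variables. The fuzzy system is driven by the commands, the feedback gain dominates the Lipschitz constant, and the leakage is moderate.

Firstly, smooth bounded commands with no common speed limit are considered. For every continuous basis that separates two operating points, the worst steady-state peak of the corrective input is equivalent to the optimized Lyapunov bound, with or without a prescribed performance barrier. Secondly, for the same commands and $C^s$ nonlinearities with $2s<d$, reducing the root-mean-square feedback to $\delta$ forces a peak of order $\delta^{1-d/(2s)}$ for all such bases, and this order is attained. Finally, rate limits do not remove the bursts. For a constant load and a regular scalar partition with $m$ rules, the worst peak under unit-speed references has order $\min\{m^{1/2},\sigma^{-1/2}\}$. For linear feedback and smooth nondegenerate bases in two or more variables, arbitrarily slow commands give tracking errors of order $\sigma^{-1/2}$ for every smooth nonlinearity outside the span.

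## I. Introduction

Online approximation is one of the main tools for controlling systems with unknown nonlinearities [2]–[4]. The weights of the fuzzy or neural approximator are very often updated by a gradient law with leakage, known as σ-modification [5]. A Lyapunov argument then gives an ultimate bound with two terms. One contains the norm of the ideal weights, and the other contains the approximation error divided by $\sqrt\sigma$. The first grows when rules are added and the second grows when the leakage is reduced, although both changes are meant to improve learning.

Prescribed performance control confines the error by a barrier, and it can be designed with approximators [6] or without them [7]. Mao, Wu, Liu, Xu and Lü [1] placed the two options side by side. Their fuzzy systems are driven by the reference alone and use σ-modification, and their simulations show nearly the same responses when the adaptive part is removed. This raises the question of what the adaptive part changes when other references are applied.

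Several negative phenomena are known. Bounded disturbances can make the estimates drift [8], and particular adaptive loops exhibit bursts [9], [10]. Tsakalis [11] showed that, in the absence of excitation, arbitrarily small disturbances can produce bursts comparable to the parametric uncertainty. Closest to the present work, French, Szepesvári and Rogers studied an integral quadratic cost as the approximator grows, finding conditions for boundedness [12] and designs for which it diverges [13]. On the positive side, convergence holds without leakage when the nonlinearity belongs to the Hilbert space of the kernel used [14]. To the best of the author's knowledge, three issues remain open.

- **(A1)** No matching converse of the ultimate bound is known for a given basis and a given nonlinearity.
- **(A2)** It is unknown whether a better basis can always reconcile good average accuracy with a bounded peak.
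- **(A3)** It is unknown whether rate-limited commands alone can produce bursts of the size that the bound allows.

These issues are addressed for the matched plant (1) under Assumptions 1 and 2. The main contributions are as follows.

1. For every basis that separates two operating points, the optimized Lyapunov bound is the worst peak of the corrective input, up to constants depending only on the separation (Theorem 1). No common speed limit is imposed on the commands.
2. In the same setting, the best trade-off between average accuracy and peak input is determined, except for the critical cases $2s=d>2$ (Theorem 2). For nonlinearities with one bounded derivative, the peak can stay bounded only if there is a single premise variable.
3. Bursts of the full Lyapunov order are produced by unit-speed references for regular scalar partitions with a constant load (Theorem 3). Under linear feedback, the full order in σ is produced by arbitrarily slow commands for smooth nondegenerate bases in several variables and smooth nonlinearities outside their span (Theorem 4).

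Section II gives the preliminaries, Section III the main results, and Section IV two examples. Section V concludes the paper.

*Notation:* $|\cdot|$ is the Euclidean norm, $\Omega=[0,1]^d$, and $\|g\|=\max_\Omega|g|$. For a signed measure $\nu=\nu_+-\nu_-$, $\|\nu\|$ is its total variation and $g[\nu]=\int g\,d\nu$. The Dirac mass at $q$ is $\delta_q$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Preliminaries and Problem Formulation

### A. System Descriptions

Consider the strict-feedback system
$$
\dot x_i=x_{i+1}\ (i<n),\qquad \dot x_n=f(x_1,\varsigma)+u,\qquad y=x_1. \tag{1}
$$
Here $f$ is unknown, and $\varsigma\in[0,1]^{d-1}$ is a measured scheduling signal, which is absent if $d=1$. Together with the reference $y_r$, it forms the *command* $p=(y_r,\varsigma)$. A command is *admissible* if it is smooth, takes values in $\Omega$, and has each of its derivatives bounded. The bounds may depend on the command.

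Let $z_1=e=y-y_r$, $z_{i+1}=z_i+\dot z_i$ and $z=z_n$. Write
$$
u=y_r^{(n)}-\sum_{j=1}^{n-1}\binom{n-1}{j-1}e^{(j)}+v,
$$
where $v$ is called the *corrective input*. Then $\dot z=F(p,e)+v$, where $F(p,e)=f(y_r+e,\varsigma)$.

### B. Fuzzy Logic Systems

A fuzzy logic system has the form $\hat\theta^\top\phi(p)$, where $\phi:\Omega\to\mathbb R^m$ is the vector of basis functions. Any continuous $\phi$ with $|\phi|\le1$ is allowed, so radial basis networks, splines and random features are included. The controller and the update law are
$$
v=-w-\hat\theta^\top\phi(p),\qquad w=k\beta(z), \tag{2}
$$
$$
\dot{\hat\theta}=\mu\beta(z)\phi(p)-\sigma\hat\theta, \tag{3}
$$
with $k,\mu,\sigma>0$. The function $\beta$ is odd and $C^1$, satisfies $\beta'\ge1$, and maps $(-z_{\max},z_{\max})$ onto $\mathbb R$. The choice $\beta(z)=z$ gives linear feedback, and a finite $z_{\max}$ gives a prescribed performance barrier.

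With $N=\mu/(k\sigma)$, the closed loop is
$$
\begin{aligned}
\dot z_i&=z_{i+1}-z_i\quad(i<n),\\
\dot z&=-w+F(p,e)-\hat\theta^\top\phi(p),\\
\dot{\hat\theta}&=\sigma\big(Nw\,\phi(p)-\hat\theta\big).
\end{aligned} \tag{4}
$$

*Remark 1:* For $n=d=1$, law (3) is the first update law of [1] after the performance function has become constant. The robust terms and filters of [1] are not included, and no claim is made about that complete controller.

### C. Assumptions and Lemmas

*Assumption 1:* The function $f$ is continuous, and it is Lipschitz in its first argument with constant $L$.

*Assumption 2:* $k\ge4L$ and $\sigma\le\min\{k/4,\ 1/(2n),\ \mu/k\}$. In particular, $N\ge1$.

*Assumption 3:* The basis has *separation* $\lambda>0$, meaning that there are $q_1,q_2\in\Omega$ with
$$
|\phi(q_i)|^2-\phi(q_1)^\top\phi(q_2)\ge\lambda,\qquad i=1,2.
$$

A triangular partition with $m\ge2$ rules has separation one.

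*Lemma 1 (chattering lemma [15]):* Let $g(X,p)$ be continuous, and locally Lipschitz in $X$ uniformly in $p\in\Omega$. Let $\rho_t$ be a measurable family of probability measures on a finite subset of $\Omega$. Then every solution of $\dot X=\int g(X,p)\,d\rho_t(p)$ on $[0,T]$ is a uniform limit of solutions of $\dot X=g(X,p(t))$ with the same initial state and piecewise constant $p$.

Changing $p$ on a set of small measure changes the solution little. Hence $p$ may be taken smooth and equal to any given point near $t=0$ and $t=T$.

*Lemma 2 ([16]):* Let $X_1,Y_1,\dots,X_M,Y_M$ be independent and uniform in $[0,1]^2$. With probability tending to one, every matching of the $X_i$ with the $Y_i$ has total length at least $c\sqrt{M\log M}$.

*Lemma 3:* Let $\mathcal G$ be a path-connected group of isometries of a Euclidean space with no common fixed point. Then there are $g\in\mathcal G$, a unit vector $\zeta$ and $\ell>0$ such that $\zeta^\top g(\vartheta)=\zeta^\top\vartheta+\ell$ for all $\vartheta$.

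*Proof:* By Yamabe's theorem [17], a path-connected subgroup of a Lie group is a connected Lie subgroup. The Lie algebra $\mathfrak g$ of $\mathcal G$ consists of fields $S\vartheta+b$ with $S$ skew-symmetric. It suffices to find one without a zero, because then some unit vector $\zeta\in\ker S$ has $\zeta^\top b>0$.

Suppose that every field in $\mathfrak g$ has a zero. Then $\mathfrak g$ contains no nonzero translation, so it embeds in the skew-symmetric matrices. It is therefore the sum of its center and a compact semisimple ideal. The ideal generates a compact group by Weyl's theorem, so its common zeros form a nonempty invariant affine subspace.

A central field has a zero in this subspace, namely the point nearest to any of its zeros. Restricting successively to the zero sets of a basis of the center gives a common fixed point, which is a contradiction. ∎

*Lemma 4:* Let Assumptions 1 and 2 hold and let $\beta(z)=z$.

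1. If $p\equiv q$ on $[0,1]$, then $|\hat\theta(0)^\top\phi(q)|\le C(\max_{[0,1]}|e|+\|f\|)$, where $C$ depends only on $n,k,\mu$.
2. If $\phi(p(t))$ spans $\mathbb R^m$ on a fixed interval $[0,T_0]$, then $|\hat\theta(0)|\le C(\max_{[0,T_0]}|e|+\|f\|)$, where $C$ is independent of σ.

*Proof:* Regard (4) as a linear system with input $F$ and output $e$, and note that $|F|\le\|f\|+k|e|/4$. If $F\equiv0$ and $e\equiv0$, then all $z_i$ vanish and $\hat\theta(0)^\top\phi(p(t))\equiv0$. Thus $(z_1,\dots,z_n,\hat\theta^\top\phi(q))$ is observable in the first case, and the whole state is observable in the second. The constants are uniform because σ and $|\phi(q)|^2$ range over the compact interval $[0,1]$. ∎

## III. Main Results

### A. Performance Indices

*Definition 1:* Taking suprema over admissible commands and initial states of (4), let
$$
P=\sup\limsup_{t\to\infty}|v|,\qquad E=\sup\limsup_{t\to\infty}|e|,\qquad
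R=\sup\limsup_{t\to\infty}\Big(\frac1t\int_0^tw^2\Big)^{1/2}.
$$
The *optimized Lyapunov bound* is
$$
K=\min_{\theta\in\mathbb R^m}\Big(|\theta|+\sqrt N\,\|f-\theta^\top\phi\|\Big). \tag{5}
$$

The index $R$ measures the effort that the approximator leaves to the feedback, and $R/k$ is the root-mean-square value of $\beta(z)$. Expression (5) is a $K$-functional in the sense of Peetre.

Write the norm in (5) as a maximum over measures. The minimax theorem then gives
$$
K=\max\big\{f[\nu]:\ |\phi[\nu]|\le1,\ \|\nu\|\le\sqrt N\big\}. \tag{6}
$$
By Carathéodory's theorem, the maximum is attained by a finitely supported measure.

*Proposition 1:* Under Assumptions 1 and 2, all solutions are global and bounded, and the following hold.

1. $P\le6K$, $E\le4K/k$ and $R\le2K/\sqrt N$.
2. $P\ge\frac45\|f\|$. If the approximator is removed, then $P\le\frac43\|f\|$.
3. If $\beta(z)=z$, any two solutions with the same command approach each other exponentially, uniformly in the command.

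*Proof:* The upper bounds follow from the standard argument. Let $U(z)=\int_0^z\beta$, so that $z^2/2\le U\le\beta^2/2$. Let $Q=\sum_{i<n}(1-\sigma)^{n-1-i}z_i^2$. Since $\frac{d}{dt}z_i^2\le z_{i+1}^2-z_i^2$,
$$
\dot Q+\sigma Q\le z^2-e^2/2. \tag{7}
$$
Take a minimizer $\theta$ in (5), put $\varepsilon=\|f-\theta^\top\phi\|$, and let
$$
V=U+\frac{|\theta-\hat\theta|^2}{2\mu}+\frac k4Q.
$$
Using $|F-\theta^\top\phi|\le\varepsilon+k|e|/4$, one obtains
$$
\dot V+\sigma V\le-\frac k2\beta^2+\varepsilon|\beta|+\frac{\sigma|\theta|^2}{2\mu}
\le-\frac{w^2}{4k}+\frac{\sigma K^2}{\mu}. \tag{8}
$$
This gives the bound on $R$ and $\limsup|\theta-\hat\theta|\le\sqrt2K$.

The equation for $z$ has bounded forcing and $\beta$ is increasing, so $w$ is bounded and $\limsup|w|\le\limsup|F-\hat\theta^\top\phi|$. Also, $\limsup|e|\le\limsup|z|\le\limsup|w|/k$. Hence $\limsup|w|\le\frac43(1+\sqrt2)K$, which proves item 1. With $\phi\equiv0$, the same two inequalities give $P\le\frac43\|f\|$.

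For a constant command $q$, the intermediate value theorem gives an equilibrium with
$$
e=z,\qquad w\,(1+N|\phi(q)|^2)=F(q,e),\qquad \hat\theta=Nw\,\phi(q). \tag{9}
$$
At this equilibrium $|v|=|F|\ge|f(q)|-|F|/4$, which completes item 2. For item 3, the difference of two solutions satisfies (8) with $\theta=0$ and $\varepsilon=K=0$. ∎

*Objective 1:* Construct admissible commands that attain the bounds in item 1 of Proposition 1 up to constants.

### B. Command Design

The command will make $w$ correlate with the part of $f$ detected by (6). The resulting work is stored in one weight direction, whose effect on the plant is hidden by switching between $q_1$ and $q_2$.

In the following three steps, constants depend only on λ. Put $\kappa=\lambda^2/20$, let $\eta>0$ be small depending on λ, and suppose that
$$
0<\|f\|\le B:=\eta K. \tag{10}
$$
Since $K\le\sqrt N\|f\|$, this implies $N^{-1/2}\le\eta$.

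*Step 1:* Let $D=|\phi(q_1)-\phi(q_2)|$ and $h=(\phi(q_1)-\phi(q_2))/D$. By Assumption 3,
$$
\lambda\le D\le2,\qquad h^\top\phi(q_1)\ge\lambda/2,\qquad h^\top\phi(q_2)\le-\lambda/2.
$$
Hence some probability measure $\rho^0$ on $\{q_1,q_2\}$ satisfies $h^\top\phi[\rho^0]=0$, and both of its weights are at least $\lambda/4$.

Put $G_0=(f(q_1)-f(q_2))/D=O(B)$, and define
$$
\tilde f=f-G_0h^\top\phi,\qquad \tilde F=F-G_0h^\top\phi,\qquad
\hat\theta=(G+G_0)h+\vartheta,\quad \vartheta\perp h.
$$
Then $\tilde f(q_1)=\tilde f(q_2)$. For a finitely supported maximizer $\nu$ in (6), $\tilde f[\nu]=K+O(B)$. Therefore,
$$
G_*:=\big(\kappa B\tilde f[\nu]/4\big)^{1/2}\asymp\sqrt\eta\,K,\qquad B=O(\sqrt\eta\,G_*). \tag{11}
$$

Let $a=B/\sqrt N$ and $T=\mu^{-1/2}$. Let $\chi$ be the symmetric triangle wave with period $T$, amplitude one and $\chi(0)=0$. With $M_\pm=1+\kappa\|\nu_\pm\|/\sqrt N\in[1,2]$, prescribe
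$$
w(t)=aM_\pm\chi(t),\qquad \bar\rho_t=\frac{\rho^0+\kappa\nu_\pm/\sqrt N}{M_\pm}\qquad\text{where }\pm\chi(t)\ge0.
$$
Each $\bar\rho_t$ is a probability measure with weight at least $\lambda/8$ at $q_1$ and at $q_2$. Moreover,
$$
\frac1T\int_0^Tw\,\bar\rho_t\,dt=\frac{\kappa a}{4\sqrt N}\,\nu,\qquad |h^\top\phi[\bar\rho_t]|\le\kappa. \tag{12}
$$
For the corresponding $z=\beta^{-1}(w/k)$, the relations $\mu=Nk\sigma$ and $\sigma\le k$ give
$$
|w|\le2a,\qquad |z|\le2a/k,\qquad |\dot z|\le8B,\qquad \sigma NaT\le B,\qquad \sigma T\le\eta. \tag{13}
$$

*Step 2:* Drive (4), in the sense of Lemma 1, by the measure
$$
\rho_t=\bar\rho_t+\xi(t)(\delta_{q_1}-\delta_{q_2}),
$$
where $\xi$ will be chosen to enforce the prescribed $z$. The component $\vartheta$ does not depend on $\xi$:
$$
\dot\vartheta=\sigma\big(Nw\,(I-hh^\top)\phi[\bar\rho_t]-\vartheta\big).
$$
The periodic solution $\vartheta^*$ has a mean of norm at most $\kappa B/4$ by (12), and $|\dot\vartheta^*|\le4\sigma Na$. Thus $|\vartheta^*|\le5B$. Consider initial states in the compact set
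$$
\mathcal S_0=\big\{z=0,\ \ |z_i|\le3a/k\ (i<n),\ \ |\vartheta-\vartheta^*(0)|\le B,\ \ G_*/2\le G\le2G_*\big\}.
$$
The bounds on $z_i$ and on $\vartheta-\vartheta^*(t)$ hold strictly for $t>0$. In particular, $|\vartheta|\le6B$ and $|\tilde F-\tilde f|\le a$.

The equation for $z$ now reads
$$
\dot z=-w+\tilde F[\rho_t]-\vartheta^\top\phi[\bar\rho_t]-G\big(h^\top\phi[\bar\rho_t]+D\xi\big).
$$
It is affine in $\xi$ with coefficient $-GD+O(B)$. The remaining terms, including $\dot z$, total at most $\kappa G+O(B)$. As long as $G\in[G_*/4,4G_*]$, it therefore has a unique solution, and $|\xi|\le2\kappa/D\le\lambda/10$ for small η. Thus $\rho_t$ is a probability measure.

Consequently $|\dot G|\le\sigma(2Na+|G+G_0|)$, and (13) gives $G(t)-G(0)=O(B)$. By (11), $G$ stays in $[G_*/4,4G_*]$ on all of $[0,T]$.

Next, consider the energy $W=\mu U(z)+\frac12(G^2+|\vartheta|^2)$. The coupling terms cancel, and
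$$
\dot W=\sigma\Big(Nw\big(\tilde F[\rho_t]-w\big)-G(G+G_0)-|\vartheta|^2\Big). \tag{14}
$$
Since $\tilde f(q_1)=\tilde f(q_2)$, the mean of $Nw\tilde f[\rho_t]$ over $[0,T]$ does not involve $\xi$. By (12), it equals $G_*^2$. The terms $Nw^2$, $Nw(\tilde F-\tilde f)[\rho_t]$ and $|\vartheta|^2$ are $O(B^2)$, while $G(G+G_0)=G(0)^2+O(BG_*)$.

Furthermore, $U$ vanishes at both ends, and $|\vartheta(T)-\vartheta(0)|\le\sigma TB$. Integrating (14) thus yields
$$
G(T)^2=(1-2\sigma T)\,G(0)^2+2\sigma T\,G_*^2\big(1+O(\sqrt\eta)\big). \tag{15}
$$
For small η, this convex combination lies strictly between $G_*^2/4$ and $4G_*^2$. Hence one period maps $\mathcal S_0$ into its relative interior.

*Step 3:* Enlarge $\mathcal S_0$ to a set $\mathcal S$ by allowing $|z(0)|\le\epsilon$, and add $z(0)(1-t/T)$ to the prescribed $z$. The admissibility of $\xi$ and the terminal inequalities in Step 2 are strict. By compactness, for small $\epsilon$, every state in $\mathcal S$ is steered into the interior of $\mathcal S$, with $\frac1T\int_0^Tw^2>a^2/4$.

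By Lemma 1, the same is achieved by a smooth command segment equal to $q_1$ near both ends. Each segment works in a neighborhood of its initial state, so finitely many segments serve all of $\mathcal S$. Concatenating them gives an admissible command whose solution lies in $\mathcal S$ at every multiple of $T$.

At these times $p=q_1$, $w$ is as small as desired, and
$$
\hat\theta^\top\phi(q_1)\ge\lambda G_*/4-O(B)\ge\lambda G_*/8. \tag{16}
$$
With η now fixed, it follows that
$$
P\ge cK,\qquad R\ge a/2=\frac{\eta K}{2\sqrt N}. \tag{17}
$$

These steps lead to the first main result.

**Theorem 1:** Suppose that Assumptions 1–3 hold. There are constants $c,C$ depending only on λ such that
$$
cK\le P\le6K,
$$
and, if $K\ge C\|f\|$,
$$
cK/\sqrt N\le R\le2K/\sqrt N.
$$
If $\beta(z)=z$, the three indices are unchanged when the initial state of (4) is fixed arbitrarily. In that case, $c'K\le E\le4K/k$ whenever $K\ge C'\|f\|$, where $c',C'$ depend only on $\lambda,n,k,\mu$.

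*Proof:* The upper bounds are in Proposition 1, and the case $\|f\|=0$ is trivial. If (10) holds, the lower bounds on $P$ and $R$ are (17). Otherwise, $P\ge\frac45\|f\|\ge\frac45\eta K$.

Let $\beta(z)=z$. Independence of the initial state follows from item 3 of Proposition 1. For the bound on $E$, apply longer and longer initial pieces of the command of Step 3. End each piece at a multiple of $T$, and follow it by a hold at $q_1$ of unit length.

The states at the beginnings of the pieces are bounded. By exponential convergence and (16), $\hat\theta^\top\phi(q_1)\ge cK$ at the beginning of every sufficiently late hold. Lemma 4 then gives $E\ge cK-\|f\|$, with $c$ depending on $\lambda,n,k,\mu$. ∎

*Remark 2:* Fix the basis, $k$ and $\mu$, and let $\sigma\to0$. If $f$ lies in the span of the basis, $K$ stays bounded. Otherwise, $K\asymp\sigma^{-1/2}$. Thus any nonzero approximation error makes the worst peak diverge, whereas the controller without the approximator has $P\le\frac43\|f\|$.

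Since the constants in Theorem 1 are uniform, the basis can now be optimized. For an integer $s\ge1$, let $\mathcal F_s$ consist of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by one. Define
$$
\mathcal P(\delta)=\inf\Big\{\sup_{f\in\mathcal F_s}P:\ \sup_{f\in\mathcal F_s}R\le\delta\Big\}.
$$
The infimum is over all $m,\phi,k,\mu,\sigma$ that satisfy Assumptions 2 and 3 with $L=1$ and a fixed λ.

**Theorem 2:** There is $\lambda_0(s,d)>0$ such that, for each fixed $\lambda\in(0,\lambda_0]$, as $\delta\to0$,
$$
\mathcal P(\delta)\asymp
\begin{cases}
1,&2s>d,\\
\sqrt{\log(1/\delta)},&s=1,\ d=2,\\
\delta^{\,1-d/(2s)},&2s<d.
\end{cases}
$$

*Proof:* Let $\Psi(N)$ equal $1$, $\sqrt{\log N}$ and $N^{1/2-s/d}$ in the three cases, respectively.

*Lower bounds.* The first case follows from item 2 of Proposition 1. In the other two cases, it will be shown that every basis satisfies
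$$
\sup_{f\in\mathcal F_s}K\ge c\Psi(N)\quad\text{for large }N. \tag{18}
$$

Let $2s<d$, $j=\lfloor N^{1/d}\rfloor$ and $M=j^d$. Take $M$ grid points $p_i\in\Omega$ with spacing $1/j$. Averaging over signs shows that some $\epsilon_i=\pm1$ satisfy $|\sum\epsilon_i\phi(p_i)|\le\sqrt M$. Hence $\nu=M^{-1/2}\sum\epsilon_i\delta_{p_i}$ is feasible in (6). A sum of disjoint bumps gives $f\in\mathcal F_s$ with $f(p_i)=c\epsilon_ij^{-s}$, and (18) follows.

Let $s=1$, $d=2$ and $M=\lfloor N\rfloor$. For the points of Lemma 2, put $\nu=\sum(\delta_{X_i}-\delta_{Y_i})/(2\sqrt M)$. The mean of $|\phi[\nu]|^2$ is at most $1/2$, so $\nu$ is feasible with probability at least $1/2$. By Lemma 2 and Kantorovich duality, some feasible $\nu$ and some 1-Lipschitz $f$ satisfy $f[\nu]\ge c\sqrt{\log M}$. Subtracting a constant, extending, scaling and mollifying puts $f$ in $\mathcal F_1$, and (18) follows.

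Now suppose that $\sup R\le\delta$. The equilibrium (9) with $f\equiv1$ gives $1/(1+N)\le\delta$, so $N$ is large. Theorem 1 and (18) yield
$$
\sup P\ge c\Psi(N),\qquad \delta\ge c\Psi(N)/\sqrt N.
$$
For $2s<d$, the second inequality gives $N\ge c\delta^{-d/s}$, and the first gives the claim. For $s=1$ and $d=2$, use $N\ge1/\delta-1$.

*Upper bounds.* Let $J=\lceil N^{1/d}\rceil$. For $\alpha\in\mathbb Z^d\cap[-J,J]^d$, put $\omega_\alpha=(1+|\alpha|)^{-s}$ and $Z^2=\sum\omega_\alpha^2$. Define
$$
\phi(p)=Z^{-1}\big(\omega_\alpha\cos(\pi\alpha^\top p),\ \omega_\alpha\sin(\pi\alpha^\top p)\big)_\alpha .
$$
Then $|\phi|=1$ and $Z\asymp\Psi(N)$. The points $0$ and $(1,0,\dots,0)$ give the separation $2Z^{-2}\sum_{\alpha_1\text{ odd}}\omega_\alpha^2$. This is at least some $\lambda_0(s,d)$, since neighboring weights are comparable.

Extend $f|_\Omega$ by a cutoff to a 2-periodic $C^s$ function. A smooth truncation of its Fourier series at order $J$ has uniform error at most $CJ^{-s}$. By Parseval's identity, its weights satisfy $|\theta|\le CZ$. Hence $K\le C\Psi(N)$.

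Proposition 1 completes the proof, with $N=C\delta^{-2}$, $\delta^{-3}$ and $C\delta^{-d/s}$, respectively. These values are realized by $k=4$, $\mu=1$ and $\sigma=1/(4N)$. ∎

*Remark 3:* The threshold $2s=d$ is familiar from embeddings of smoothness classes into reproducing kernel Hilbert spaces [18]. Theorem 2 shows that it limits the closed loop itself, whatever Lyapunov function is used in the analysis.

*Remark 4:* The obstruction lies in the update law. Let the basis be a partition of unity and $\|f\|\le1$. Replace the leakage by the well-known projection of each weight onto $[-1,1]$. Then $|\hat\theta^\top\phi|\le1$, and the proof of Proposition 1 gives $P\le4$ and $R\le2\varepsilon$. Here $\varepsilon$ is the best approximation error with weights in $[-1,1]$. Thus a known bound on $f$, imposed on each weight, removes the trade-off.

### C. Rate-Limited Commands

The commands above may switch rapidly. In this subsection, the suprema in Definition 1 are restricted to commands with given rate limits.

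*Assumption 4:* $d=1$, $m\ge2$, $\phi_j\ge0$ and $\sum_j\phi_j=1$. For some $b\ge1$,
$$
\int_0^1\phi_j\le\frac bm\ \text{ for all }j,\qquad
\phi(q)^\top\phi(0)\ge\frac1b\ \text{ for }0\le q\le\frac1{bm}.
$$

**Theorem 3:** Suppose that Assumptions 2 and 4 hold and that $f\equiv1$, so that the approximation error is zero. With constants depending only on $b,n,k,\mu,\beta$, the following hold.

1. Over references with $|\dot y_r|\le1$, one has $P\asymp\min\{m^{1/2},\sigma^{-1/2}\}$.
2. If $\sigma\le1/m$, then over references with $|\dot y_r|,|\ddot y_r|\le1$, one has $P\ge c\sqrt m/\log m$. A sinusoid that is stopped and restarted at its minimum suffices.

If $\beta(z)=z$, both statements also hold for $E$ once their right-hand sides exceed a constant.

*Proof:* The choices $\theta=(1,\dots,1)^\top$ and $\theta=0$ give $K\le\min\{\sqrt m,\sqrt N\}$, which proves the upper bounds. Since $P\ge4/5$, the claimed lower bounds may be assumed large.

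Under $y_r\equiv0$, the equilibrium (9) satisfies $0<w^*\le1$ and, componentwise, $0\le\theta^*\le b\phi(0)$. It attracts all solutions, because $U(z)-\beta(z^*)z+|\hat\theta-\theta^*|^2/(2\mu)$ has derivative
$$
-k(\beta(z)-\beta(z^*))^2-\sigma|\hat\theta-\theta^*|^2/\mu .
$$

Starting from this equilibrium, apply a reference with period $T\in[2,7]$ and $y_r(0)=0$. For a small constant η, put
$$
o=\int_0^T\phi(y_r)\,dt,\qquad J=\big\lfloor\eta/\max\{|o|^2,\sigma\}\big\rfloor .
$$
Both $|o|$ and σ will be small. As long as $|w|\le2$ and $t\le JT$, law (3) gives
$$
|\hat\theta_j|\le b\phi_j(0)+2(\mu/k)Jo_j.
$$
Hence the integral of $|\hat\theta^\top\phi(y_r)|$ over each period is at most $b|o|+2\mu\eta/k$.

Let $\bar z$ solve $\dot{\bar z}=1-k\beta(\bar z)$ with $\bar z(0)=z^*$. Since
$$
\tfrac{d}{dt}|z-\bar z|\le-k|z-\bar z|+|\hat\theta^\top\phi|,
$$
one has $|z-\bar z|\le C(|o|+\eta)$, and so $|w-k\beta(\bar z)|\le1/4$. Therefore $|w|<2$ on all of $[0,JT]$, and $w\ge1/2$ after a bounded time. As $\sigma JT\le7\eta$, integrating (3) yields
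$$
\hat\theta(JT)^\top\phi(0)\ge(cJ-C)\,o^\top\phi(0). \tag{19}
$$
At that time, $|v|\ge\hat\theta^\top\phi(0)-2$.

For item 1, move from $0$ to $1$ and back at unit speed, and then pause for $\tau=\max\{m^{-1/2},\sigma^{1/2}\}$. Thus $o=2\int_0^1\phi+\tau\phi(0)$, so that
$$
|o|\le2\sqrt{b/m}+\tau\le C\tau,\qquad o^\top\phi(0)\ge\tau/b.
$$
The right side of (19) is at least $c/\tau$.

For item 2, take $y_r=(1-\cos t)/2$. Then $o=\int_0^1\phi\varrho$, where $\varrho(q)=2/\sqrt{q(1-q)}$. The parts within $1/m$ of the endpoints contribute at most $C/\sqrt m$ to $|o|$. By the Cauchy–Schwarz inequality, the squared norm of the rest is at most
$$
\frac bm\int_{1/m}^{1-1/m}\varrho^2\le\frac{C\log m}{m}.
$$
Assumption 4 also gives $o^\top\phi(0)\ge c/\sqrt m$. The right side of (19) is therefore at least $c\sqrt m/\log m$.

After time $JT$, hold $y_r=0$. For linear feedback, Lemma 4 turns (19) into the bound on $e$. A long hold brings the state arbitrarily close to the equilibrium, so the burst can be repeated indefinitely. A slight mollification makes the reference smooth while preserving the rate limits and the estimates. ∎

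With two premise variables, a geometric mechanism works at arbitrarily low speed. The same geometry explains the drift of redundant manipulators under pseudoinverse control [19]. Slowly rotating regressors have also been used to produce forgetting in linear regression [20].

**Theorem 4:** Suppose that Assumptions 1 and 2 hold, that $\beta(z)=z$, and that $f$ and $\phi$ are smooth on $\Omega$. Suppose further that

- the components of $\phi$ are linearly independent and have no common zero;
- the vectors $\phi,\partial_1\phi,\dots,\partial_d\phi$ span at least three dimensions on a dense subset of $\Omega$;
- $f|_\Omega$ is not in the span of the basis.

Fix $k$, $\mu$ and any $\epsilon>0$. Then, over commands with $|p^{(j)}|\le\epsilon$ for $1\le j\le n$,
$$
E\asymp\sigma^{-1/2}\qquad(\sigma\to0).
$$
The constants may depend on all data except σ.

*Proof:* The upper bound follows from $K\le\sqrt N\|f\|$. For the lower bound, let $\mathcal A_p=\{\vartheta:\vartheta^\top\phi(p)=f(p)\}$. Along a path in $\Omega$, with primes denoting derivatives along it, define a transport by
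$$
\vartheta'=\frac{\phi}{|\phi|^2}\big(f'-\vartheta^\top\phi'\big). \tag{20}
$$
It preserves the constraint $\vartheta\in\mathcal A_p$. It is also isometric, because the difference of two such solutions is orthogonal to $\phi$ while its derivative is parallel to $\phi$.

Fix $q\in\Omega$. Smooth loops at $q$ that are constant near their ends define a group $\mathcal G$ of isometries of $\mathcal A_q$. This group is path-connected, since $\Omega$ is convex.

Suppose that $\mathcal G$ has a common fixed point. Transporting it gives a smooth map $\vartheta(p)\in\mathcal A_p$ with $\partial_i\vartheta=c_i(p)\phi$. Equality of mixed derivatives gives $c_i\partial_j\phi-c_j\partial_i\phi\in\mathbb R\phi$. Wherever some $c_i\ne0$, the vectors $\phi,\partial_1\phi,\dots,\partial_d\phi$ then span at most two dimensions. Hence all $c_i$ vanish, $\vartheta$ is constant, and $f$ lies in the span, which is a contradiction.

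By Lemma 3, there is consequently a loop $\gamma$, of period one, whose transport increases $\zeta^\top\vartheta$ by a constant $\ell>0$.

Let $T=\sigma^{-1/2}$. Apply $p(t)=\gamma(t/T)$ from the equilibrium (9) at $q$, for as long as $|\hat\theta|\le\eta T$. Here η is a small constant, and $T$ is large depending on η. The residual $r=f(p)-\hat\theta^\top\phi(p)$ satisfies
$$
\dot z=-kz+r+(F-f),\qquad \dot r=-\mu|\phi|^2z+O(\eta).
$$
Let $Q_0$ be $Q$ with σ replaced by $1/(2n)$. For a small fixed $\epsilon_0>0$, the function
$$
V_1=\frac{z^2}{2}+\frac{r^2}{2\mu|\phi|^2}+\frac k4Q_0-\epsilon_0zr
$$
is positive definite in $(z_1,\dots,z_n,r)$. By (7), and since $|\phi|^2$ varies at rate $O(1/T)$, it satisfies $\dot V_1\le-cV_1+C\eta^2$. These variables are initially $O(\sigma)$, so $r=O(\eta)$.

The point $\vartheta=\hat\theta+r\phi/|\phi|^2$ lies in $\mathcal A_p$. Its derivative is parallel to $\phi$, up to an error
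$$
O\big(\sigma|\hat\theta|+|r|/T\big)=O(\eta/T).
$$
Its difference from a solution of (20) in $\mathcal A_p$ is orthogonal to $\phi$. Over one period, it therefore deviates from the exact transport by $O(\eta)$.

For small η, each period increases $\zeta^\top\vartheta$ by at least $\ell/2$. Hence $|\hat\theta|$ reaches $\eta T$. Since the transport is isometric, $|\hat\theta|$ changes by $O(1)$ within a period. Thus $|\hat\theta|\ge\eta T/2$ at the end of some period.

At that time, switch to a fixed closed command that obeys the rate limits and visits $m$ points with independent vectors $\phi$. Lemma 4 gives $\max|e|\ge c\sigma^{-1/2}$ during this command. A long hold at $q$ returns the state near the equilibrium, so the procedure can be repeated. For small σ, the loop $\gamma(t/T)$ also obeys the rate limits. ∎

## IV. Examples

Two analytic examples illustrate the results.

*Example 1:* Consider the single-link manipulator used in [1], with its damping cancelled:
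$$
\ddot y=-9.81\sin y+u.
$$
Let the reference range over $[0,4]$, which is allowed because Theorem 1 does not use the length of the interval. Take the eleven normalized Gaussian rules of [1], with memberships proportional to $\exp(-(y_r-4j)^2/10)$ for $|j|\le5$. The points $0$ and $4$ give separation $1/3$.

Every function in the span is analytic on $\mathbb R$ and has a limit at infinity, so none equals $-9.81\sin y$ on $[0,4]$. For fixed $k\ge40$, $\mu$ and $\beta$, Theorem 1 gives $P\asymp\sigma^{-1/2}$ as $\sigma\to0$. Without the approximator, $P\le13.08$.

*Example 2:* Take a constant load $f\equiv1$ and $m$ uniform triangular rules on $[0,1]$. Assumptions 3 and 4 hold with $\lambda=1$ and $b=2$. Placing equal masses at the nodes in (6) shows that
$$
K=\min\{\sqrt m,\sqrt N\}.
$$
For large $m$ and $N$, Theorem 1 gives $P\asymp K$ and $R\asymp\min\{\sqrt{m/N},1\}$. The approximator is thus accurate on average only when $N$ is much larger than $m$. In that regime, its worst peak exceeds that of the approximation-free controller by a factor of order $\sqrt m$. By Theorem 3, a unit-speed reference already shows this factor.

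## V. Conclusion

The worst-case performance of σ-modified adaptive fuzzy control has been characterized up to constants for plants with one matched nonlinearity and known input gain. Under Assumptions 1–3, commands alone attain both terms of the usual ultimate bound. As a consequence, no basis with a fixed separation combines arbitrary average accuracy with a bounded peak when $2s<d$. The bursts persist under rate limits in the settings of Theorems 3 and 4. The critical cases $2s=d>2$, a rate-limited version of Theorem 2, and complete backstepping designs with mismatched nonlinearities remain open.

## References

[1] B. Mao, X. Wu, H. Liu, Y. Xu, and J. Lü, "Adaptive fuzzy tracking control with global prescribed-time prescribed performance for uncertain strict-feedback nonlinear systems," arXiv:2210.16477, 2022.

[2] L.-X. Wang, "Stable adaptive fuzzy control of nonlinear systems," *IEEE Trans. Fuzzy Syst.*, vol. 1, 1993.

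[3] R. M. Sanner and J.-J. E. Slotine, "Gaussian networks for direct adaptive control," *IEEE Trans. Neural Netw.*, vol. 3, 1992.

[4] M. M. Polycarpou, "Stable adaptive neural control scheme for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[5] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, 1984.

[6] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[7] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[8] B. Egardt, *Stability of Adaptive Controllers*. Springer, 1979.

[9] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

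[10] L. Hsu and R. R. Costa, "Bursting phenomena in continuous-time adaptive systems with a σ-modification," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[11] K. S. Tsakalis, "Performance limitations of adaptive parameter estimation and system identification algorithms in the absence of excitation," *Automatica*, vol. 32, 1996.

[12] M. French, C. Szepesvári, and E. Rogers, "Uncertainty, performance, and model dependency in approximate adaptive nonlinear control," in *Proc. 36th IEEE Conf. Decision and Control*, 1997, pp. 3046–3051.

[13] M. French, C. Szepesvári, and E. Rogers, "An asymptotic scaling analysis of LQ performance for an approximate adaptive control design," *Math. Control Signals Syst.*, vol. 15, 2002.

[14] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," arXiv:2106.03589, 2021.

[15] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

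[16] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[17] H. Yamabe, "On an arcwise connected subgroup of a Lie group," *Osaka Math. J.*, vol. 2, 1950.

[18] M. Schölpple and I. Steinwart, "Which spaces can be embedded in reproducing kernel Hilbert spaces?" arXiv preprint, 2023.

[19] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[20] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" in *Proc. Conf. Learning Theory*, 2022.
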